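\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\diag}{diag}

\title{Private Information Retrieval with Short Queries from Reed--Solomon Coded Databases with Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The star product scheme of Freij-Hollanti, Gnilke, Hollanti and Karpuk retrieves one of $m$ files from an $[n,k]$ generalized Reed--Solomon storage system at rate $c/n$, where $c=n-k-t+1\geq 1$, and is private against $t$ colluding servers. It sends $bsm$ symbols to each server, where $b/s$ is $c/k$ in lowest terms. We give an explicit scheme with the same rate, privacy, field and file size that sends $(m-1)\lceil (b^2+s^2-1)/(bs)\rceil$ symbols. For $2/5\le c/k\le 5/2$ this is at most three symbols per file, whereas $bs$ can be of order $n^2$. The count is exactly optimal among linear schemes of this rate whose decoder is one fixed linear map, provided that the field is prime or the responses are affine in the query. For fixed $n$, every scheme of this rate with responses of fixed length, linear or not, needs upload linear in $m$.
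\end{abstract}

\section{Introduction}
In private information retrieval (PIR), a problem posed by Chor, Goldreich, Kushilevitz and Sudan \cite{CGKS}, a user fetches one of $m$ files from a group of servers and keeps its index secret. We consider $n$ servers that store the files with an $[n,k]$ maximum distance separable (MDS) code. Any $t$ of them may pool their queries, where $1\le t\le n-k$. The rate of a scheme is the size of a file divided by the size of the download. Throughout, we write
\begin{equation}\label{params}
c=n-(k+t-1),\qquad b=\frac{c}{\gcd(c,k)},\qquad s=\frac{k}{\gcd(c,k)}.
\end{equation}

The main theorem of Freij-Hollanti, Gnilke, Hollanti and Karpuk \cite{FGHK} states that rate $c/n$ is achievable whenever the storage code is a generalized Reed--Solomon (GRS) code. As $m\to\infty$, this rate is optimal for $k=1$ \cite{SJ1} and for $t=1$ \cite{BU}. It is also optimal in the class of strongly linear schemes \cite{HFLH}. Higher rates, depending on $m$, are obtained in \cite{SJ2} and recently in \cite{STXZ,SZ}.

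The other half of the communication is the upload. The scheme of \cite{FGHK} splits a file into $b$ rows and runs $s$ iterations, with a fresh random codeword for every file, row and iteration. Each server therefore receives $bsm$ symbols, which is $s$ times as many as it stores. To our knowledge, the later schemes of this rate for $t\ge2$, such as those of \cite{KLRG,TGKFH,JJ}, do not reduce the factor $bs$.

More is known without collusion. For $t=1$, Zhou, Tian, Sun and Liu \cite{ZTSL} need at most $(m-1)\log_2 n$ bits per server, using a decoder that depends on the query. For $k=t=1$, matching lower bounds are proved in \cite{TSC,SJ3} for classes of schemes that attain the exact capacity for $m$ files, which is larger than $c/n$. For replicated data, upload sublinear in $m$ is possible at the lower rate $1-2t/n$ \cite{FIKW}.

We keep the rate, privacy, field and file size of \cite{FGHK}, and reduce the upload from $bsm$ to $(m-1)r^*$ symbols per server (Theorem~\ref{main}), where
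\begin{equation}\label{rstar}
r^*=\left\lceil\frac{b^2+s^2-1}{bs}\right\rceil\le\left\lceil\frac ck+\frac kc\right\rceil .
\end{equation}
We have $r^*<bs$ unless one of $c,k$ divides the other, and the ratio can be of order $n^2$. For $t=1$ the scheme of \cite{ZTSL} is already at least as short, so the gain over earlier work is for $t\geq 2$.

The number $(m-1)r^*$ is best possible for linear schemes with a fixed decoder, a class that contains both our scheme and that of \cite{FGHK}, if the field is prime or the responses are affine in the query (Theorem~\ref{exact}). This holds for every MDS code and every file size. For fixed $n$, the linear growth in $m$ is unavoidable even for nonlinear schemes with arbitrary decoders and fixed response lengths (Theorem~\ref{general}).

The construction needs $s\times b$ polynomial matrices whose entries span a space of small dimension and whose kernel has no vector of low degree. The closest earlier result is due to Huizenga \cite[Theorem~4.1]{Hui}, in work on Steiner bundles. It provides general matrices of this kind of size $es\times eb$, for sufficiently large $e$. The three monomials in Lemma~\ref{three}, and the idea of treating the remaining ratios by a recursion, come from that work. To preserve the field and the file size we need $e=1$ over a small finite field, and we give an explicit construction for this case.

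\section{Coding-Theoretic and Algebraic Preliminaries}

\subsection{Basic Definitions}
We write $[n]=\{1,\dots,n\}$, and $P_d$ for the polynomials in $\F_q[z]$ of degree less than $d$. The degree of a vector of polynomials is the largest degree of an entry. A subscript $T\subseteq[n]$ denotes restriction to the coordinates in $T$.

Let $\alpha_1,\dots,\alpha_n\in\F_q$ be distinct and let $v_1,\dots,v_n\in\F_q$ be nonzero. The code $GRS_k(\alpha,v)$ is generated by the canonical matrix $(v_j\alpha_j^a)_{0\le a<k,\,j\in[n]}$. It is MDS, and its dual is $GRS_{n-k}(\alpha,v')$ for a vector $v'$ with nonzero entries. The star product $C\star D$ of two codes is the span of the coordinatewise products of their codewords. For $k+t-1\le n$ we have
\[
GRS_k(\alpha,v)\star GRS_t(\alpha,\mathbf 1)=GRS_{k+t-1}(\alpha,v).
\]
These facts can be found in \cite[Section 2]{FGHK}. A matrix is \emph{Hankel} if its $(a,e)$ entry depends only on $a+e$.

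\subsection{Multipliers}
Until Proposition~\ref{hankel}, the letters $s\le b$ denote arbitrary positive integers.

\begin{definition}
An \emph{$(s,b)$-multiplier with $r$ terms} is a matrix
\[
B(z)=\sum_{\nu=1}^r f_\nu(z)B_\nu,\qquad B_\nu\in\F_q^{s\times b},\quad \deg f_\nu\le b-s,
\]
such that $B(z)w\ne0$ for every nonzero $w\in P_s^b$. Zero terms are allowed.
\end{definition}

By counting dimensions, a multiplier maps $P_s^b$ bijectively onto $P_b^s$. We first treat ratios $b/s$ between $1$ and $2$.

\begin{lemma}\label{three}
Let $s<b\le 2s$, put $u=b-s$ and $\rho=s\bmod u$, and assume $q>u$. There is an $(s,b)$-multiplier with entries in the span of $1,z^\rho,z^u$.
\end{lemma}
\begin{proof}
We describe $B(z)$ as a system of $s$ equations in $b$ unknown polynomials. Suppose first that $s=u+\rho$. Put $\phi_e=e\rho\bmod u$ for $0\le e\le u$. Call $e\in[u]$ a \emph{rise} if $\phi_e=\phi_{e-1}+\rho$, and a \emph{fall} if $\phi_e=\phi_{e-1}+\rho-u$. Since $\phi_0=\phi_u=0$, there are exactly $\rho$ falls. Choose distinct nonzero $\lambda_1,\dots,\lambda_u\in\F_q$.

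The unknowns are $p_e,g_e$ for $e\in[u]$, and $g'_e$ for each fall $e$. With $p_0=0$, the equations are
\begin{align*}
p_e-z^\rho p_{e-1}&=(1-\lambda_ez^u)g_e &&\text{for a rise $e$},\\
z^\rho p_{e-1}-z^up_e&=g_e,\qquad z^ug_e=g'_e&&\text{for a fall $e$}.
\end{align*}
There are $u+\rho=s$ equations and $2u+\rho=b$ unknowns. Consider a solution of degree less than $u+\rho$. At a fall, the first equation shows that $z^\rho$ divides $g_e$, and the second that $\deg g_e<\rho$. Hence
\begin{equation}\label{fall}
g_e=g'_e=0,\qquad p_{e-1}=z^{u-\rho}p_e .
\end{equation}

We claim that every $p_e$ can be written as
\begin{equation}\label{shape}
p_e=\sum_{0\le a<\phi_e}\tau_az^a(1-\mu_az^u),\qquad \tau_a\in\F_q,\quad\mu_a\in\{0,\lambda_1,\dots,\lambda_e\}.
\end{equation}
This is clear for $e=0$. Suppose that $p_{e-1}$ has this form, with coefficients $\tau_a,\mu_a$. If $e$ is a fall, then \eqref{fall} forces $\tau_a=0$ for $a<u-\rho$, and division by $z^{u-\rho}$ gives the claim. If $e$ is a rise, the remainder of $p_e$ on division by $1-\lambda_ez^u$ is
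\begin{equation}\label{rem}
\sum_{0\le a<\phi_{e-1}}\tau_a(1-\mu_a/\lambda_e)z^{a+\rho},
\end{equation}
because this polynomial has degree less than $\phi_e<u$. The quotient has degree less than $\rho$, and it supplies the terms of \eqref{shape} with $a<\rho$. This proves the claim.

Moreover, $p_e=0$ implies $p_{e-1}=0$. At a fall this follows from \eqref{fall}. At a rise it follows from \eqref{rem}, since $\mu_a\ne\lambda_e$. Now $\phi_u=0$ gives $p_u=0$. Thus all the $p_e$ vanish, and so do the other unknowns.

For larger $s$ it suffices to pass from $(s,b)$ to $(s+u,b+u)$, which preserves $u$ and $\rho$. Let $B(z)$ be an $(s,b)$-multiplier and let $B_\infty$ be its coefficient of $z^u$. Since $B(z)$ maps onto $P_b^s$, the matrix $B_\infty$ has rank $s$. Choose $N\in\F_q^{u\times b}$ injective on $\ker B_\infty$, and consider the system
\[
B(z)w=0,\qquad w'=z^uNw .
\]
A nonzero solution has $w\ne0$, so $\deg w\ge s$. The leading coefficient vector of $w$ lies in $\ker B_\infty$. Therefore $\deg w'=\deg w+u\ge s+u$, as required.
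\end{proof}

The next lemma changes the ratio without adding a term. On the matrices $B_\nu$ it acts as the reflection of Bernstein, Gelfand and Ponomarev \cite{BGP}.

\begin{lemma}\label{reflect}
Let $1\le s'<s$ and $r\ge2$. If there is an $(s',s)$-multiplier with $r$ terms, then there is an $(s,rs-s')$-multiplier with $r$ terms.
\end{lemma}
\begin{proof}
Let $B'(z)=\sum_\nu f'_\nu B'_\nu$ be the given multiplier, and put $a=s-s'$ and $b=rs-s'$. As $B'(z)$ maps onto $P_s^{s'}$, the entries of $f'=(f'_1,\dots,f'_r)$ have no common factor, and $\deg f'=a$.

Call $p\in\F_q[z]^r$ a relation if $\langle p,f'\rangle=0$. Choose relations $p^1,\dots,p^{r-1}$ successively, each of least degree outside the $\F_q(z)$-span of its predecessors, and put $a_e=\deg p^e$. We need the classical bound $\sum_e a_e\le a$. Let $Z_d$ be the space of relations of degree less than $d$. It lies in the $\F_q(z)$-span of those $p^e$ with $a_e<d$. Elements of $Z_d$ whose coefficient vectors of $z^{d-1}$ are independent over $\F_q$ are independent over $\F_q(z)$. Thus $\dim Z_d-\dim Z_{d-1}\le|\{e:a_e<d\}|$. For large $d$ we obtain
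\[
rd-(d+a)\le\dim Z_d\le\sum_{e=1}^{r-1}(d-a_e),
\]
which gives the bound.

Now set
\[
f=\sum_{e=1}^{r-1}z^{d_e}p^e,\qquad d_e=\sum_{e'<e}(a_{e'}+s).
\]
Then $\deg f\le a+(r-2)s=b-s$. Suppose that $g\in P_s^r$ and $\langle f,g\rangle=0$. The polynomials $z^{d_e}\langle p^e,g\rangle$ involve disjoint sets of monomials, so they all vanish. Hence $g=\pi f'$ for some $\pi\in\F_q(z)$. The two properties of $f'$ noted above give $\pi\in P_{s'}$.

The kernel of $[B'_1\cdots B'_r]$ has dimension at least $b$. We may therefore choose $B_1,\dots,B_r\in\F_q^{s\times b}$ with $\sum_\nu B'_\nu B_\nu=0$ and $\bigcap_\nu\ker B_\nu=0$. Let $w\in P_s^b$ satisfy $\sum_\nu f_\nu B_\nu w=0$. Applying the previous paragraph to each row yields $w'\in P_{s'}^s$ with $B_\nu w=f'_\nu w'$ for all $\nu$. Then
\[
B'(z)w'=\sum_\nu B'_\nu B_\nu w=0.
\]
So $w'=0$, and hence $w=0$.
\end{proof}

\begin{proposition}\label{exist}
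Let $s\le b$ be coprime, let $q\ge s$, and let $r$ be an integer with $b^2+s^2-rbs\le1$. Then there is an $(s,b)$-multiplier with $r$ terms.
\end{proposition}
\begin{proof}
We use induction on $s$. If $s=1$, then $r\ge b$, and we take $[1\ z\ \cdots\ z^{b-1}]$. Let $s\ge2$. Then $s$ does not divide $b$, and $b(b-rs)\le1-s^2$ gives $b<rs$. In particular $r\geq2$.

If $b>(r-1)s$, put $s'=rs-b$. Then $1\le s'<s$, the integers $s',s$ are coprime, and $s^2+s'^2-rss'=b^2+s^2-rbs$. The induction hypothesis and Lemma~\ref{reflect} apply.

If $b<(r-1)s$, write $b=b_0+es$ with $s<b_0<2s$ and $0\le e\le r-3$. Lemma~\ref{three} gives an $(s,b_0)$-multiplier with three terms. Whenever $B(z)$ is an $(s,b')$-multiplier, $[\,B(z)\ \ z^{b'}I_s\,]$ is an $(s,b'+s)$-multiplier with one more term, because the two blocks produce disjoint ranges of degrees. We apply this step $e$ times.
\end{proof}

\subsection{Sums of Matrix Products}
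From now on $c,b,s,r^*$ are as in \eqref{params} and \eqref{rstar}. Note that $r^*$ is the least integer $r$ with $b^2+s^2-rbs\le1$.

\begin{proposition}\label{hankel}
Let $q\ge n$. There are matrices $B_\nu\in\F_q^{s\times b}$ and Hankel matrices $H_\nu\in\F_q^{k\times c}$, for $\nu\in[r^*]$, such that
\[
\Phi:\F_q^{b\times k}\to\F_q^{s\times c},\qquad\Phi(x)=\sum_{\nu}B_\nu xH_\nu,
\]
is bijective.
\end{proposition}
\begin{proof}
Let $k\le c$ and $g=\gcd(c,k)$, and take $B(z)$ from Proposition~\ref{exist}. Splitting polynomials according to their exponents modulo $g$ shows that $B(z^g)$ maps $P_k^b$ bijectively onto $P_c^s$. On coefficient matrices this map is $x\mapsto\sum_\nu B_\nu xN_\nu$, where the $(a,e)$ entry of $N_\nu$ is the coefficient of $z^{e-a}$ in $f_\nu(z^g)$. Reversing the order of the columns makes each $N_\nu$ Hankel.

If $k>c$, apply the first case with $k$ and $c$ exchanged, and transpose all the matrices. This replaces the map by its adjoint, which is again bijective.
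\end{proof}

Fewer than $r^*$ terms never suffice, even with larger matrices and without the Hankel condition. This is a standard fact about representations of the Kronecker quiver (cf.\ \cite{King}), and we include a proof.

\begin{lemma}\label{kronecker}
Let $\beta\ge1$, and let $B_\nu\in\F_q^{\sigma\times\beta}$ and $H_\nu\in\F_q^{k\times c}$ for $\nu\in[r]$. If $\Phi(x)=\sum_\nu B_\nu xH_\nu$ is a bijection $\F_q^{\beta\times k}\to\F_q^{\sigma\times c}$, then $r\ge r^*$.
\end{lemma}
\begin{proof}
Work over the algebraic closure. Keep the $H_\nu$ fixed, and choose the $B_\nu$ so that $\Phi$ is bijective and $\beta\geq1$ is minimal. From $\beta k=\sigma c$ we get $(\beta,\sigma)=(eb,es)$ for an integer $e\ge1$. The pairs $(N,N')$ of square matrices with $B_\nu N=N'B_\nu$ for all $\nu$ form a space of dimension at least $\beta^2+\sigma^2-r\beta\sigma$.

Take such a pair, and subtract a multiple of $(I,I)$ to make $N$ singular. Each $B_\nu$ maps $\ker N$ into $\ker N'$. Since $\Phi(Nx)=N'\Phi(x)$, the map $\Phi$ restricts to a bijection from the matrices with columns in $\ker N$ to those with columns in $\ker N'$. Minimality gives $N=0$, and then $N'=0$. So the space of pairs has dimension one, and $e^2(b^2+s^2-rbs)\le1$.
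\end{proof}

\section{Coded Storage and the Cost of Queries}

We use the storage model of \cite{FGHK}. There are $m\ge2$ files $x^1,\dots,x^m\in\F_q^{\beta\times k}$, and an $[n,k]$ MDS code $C$ whose generator matrix $G$ has columns $g_1,\dots,g_n$. Server $j$ holds $y_j=(y_j^1,\dots,y_j^m)$, where $y_j^\ell=x^\ell g_j\in\F_q^\beta$. Our scheme has $\beta=b$, while our lower bounds allow any $\beta$.

\begin{definition}\label{scheme}
In a \emph{PIR scheme}, a user who wants $x^i$ draws queries $Q=(Q_1,\dots,Q_n)$ from a distribution $\mu^i$ on a finite set, independently of the files. Server $j$ returns a function $A_j\in\F_q^{s_j}$ of $Q_j$ and $y_j$, where $s_j$ is fixed. The file $x^i$ must be determined by $i$, $Q$ and $A=(A_1,\dots,A_n)$. The \emph{rate} is $\beta k/\sum_js_j$. The scheme \emph{protects against $t$ colluding servers} if, for every $T\subseteq[n]$ of size $t$, the law of $Q_T$ does not depend on $i$.
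\end{definition}

The \emph{upload} to server $j$ is the length of $Q_j$. It is at least the entropy $H(Q_j)$, measured in the same units.

\begin{definition}\label{fixed}
A PIR scheme is \emph{linear} if $A_j=\sum_\ell M_j^\ell y_j^\ell$, where the matrices $M_j^\ell\in\F_q^{s_j\times\beta}$ are determined by $Q_j$. It has a \emph{fixed decoder} if there is one linear map $R$, depending on neither $i$ nor $Q$, such that always $R(A)=x^i$. Its responses are \emph{affine in the query} if each $Q_j$ is a vector over $\F_q$ and $M_j=(M_j^1,\dots,M_j^m)$ is an affine function of $Q_j$.
\end{definition}

The scheme of \cite{FGHK}, with its iterations taken together, has all three properties.

\section{A PIR Scheme with Short Queries for GRS Codes}

Sending two different selection vectors under the same random mask would reveal their difference. We instead reuse whole queries, mask and selection vector together. Only the public matrices $B_\nu$ distinguish one row or response symbol from another.

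\subsection{Scheme Construction}\label{construction}
Let $C=GRS_k(\alpha,v)$ and $\beta=b$. We may take $G$ to be canonical, since another choice only multiplies every file by a fixed invertible matrix. As in \cite{FGHK}, the masks come from $D=GRS_t(\alpha,\mathbf1)$. Let $S$ be the canonical generator matrix of $(C\star D)^\perp=GRS_c(\alpha,v')$.

For $h\in\F_q^n$, the $(a,e)$ entry of $G\diag(h)S^\top$ is
\[
\sum_{j=1}^nv_jv'_jh(j)\alpha_j^{a+e},\qquad 0\le a+e\le k+c-2<n.
\]
A Vandermonde matrix on distinct points is invertible, so every $k\times c$ Hankel matrix arises in this way. Take $B_\nu$, $H_\nu$ and $\Phi$ from Proposition~\ref{hankel}, and fix public vectors $h_\nu\in\F_q^n$ with
\begin{equation}\label{hnu}
G\diag(h_\nu)S^\top=H_\nu,\qquad\nu\in[r^*].
\end{equation}

1. \emph{Query Construction:} For $\ell\in[m-1]$ and $\nu\in[r^*]$, the user draws independent uniform codewords $d^{\ell,\nu}\in D$. To retrieve $x^i$, the user sends server $j$ the symbols
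\begin{equation}\label{query}
Q_j(\ell,\nu)=d^{\ell,\nu}(j)+\delta_{\ell i}\,h_\nu(j),
\end{equation}
where $\delta_{\ell i}$ is the Kronecker delta.

2. \emph{Responses:} Server $j$ sets $Q_j(m,\nu)=h_\nu(j)-\sum_{\ell<m}Q_j(\ell,\nu)$ and returns
\begin{equation}\label{response}
A_j=\sum_{\nu=1}^{r^*}B_\nu\sum_{\ell=1}^mQ_j(\ell,\nu)\,y_j^\ell\ \in\F_q^s .
\end{equation}

3. \emph{Data Reconstruction:} The user forms the $s\times n$ matrix $A=[A_1\cdots A_n]$ and outputs $\Phi^{-1}(AS^\top)$.

\subsection{Proofs of Correctness and Privacy}

\begin{theorem}\label{main}
Let $C$ be any $[n,k]$ GRS code over $\F_q$, let $1\le t\le n-k$, and let each of the $m\geq2$ files have $b$ rows. The scheme of Section~\ref{construction} retrieves the desired file at rate $\frac{n-(k+t-1)}{n}$ and protects against $t$ colluding servers. The upload to each server is
\[
(m-1)\left\lceil\frac{b^2+s^2-1}{bs}\right\rceil
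\]
symbols of $\F_q$. The scheme is linear, has a fixed decoder, and its responses are affine in the query.
\end{theorem}
\begin{proof}
Formula \eqref{query} also holds for $\ell=m$, with $d^{m,\nu}=-\sum_{\ell<m}d^{\ell,\nu}\in D$. Hence
\[
A=\sum_{\nu,\ell}B_\nu x^\ell G\diag(d^{\ell,\nu})+\sum_\nu B_\nu x^iG\diag(h_\nu).
\]
The rows of the first sum lie in $C\star D$, so $S^\top$ annihilates them. By \eqref{hnu} we get $AS^\top=\Phi(x^i)$, which proves correctness. The rate is $bk/(ns)=c/n$.

Let $|T|=t$. As $D$ is MDS of dimension $t$, the vectors $d^{\ell,\nu}_T$ with $\ell<m$ are independent and uniform on $\F_q^t$. So $Q_T$ is uniform for every $i$, which proves privacy. The remaining assertions can be read off from the three steps.
\end{proof}

\subsection{Examples}

\begin{example}
If $k$ divides $c$ or $c$ divides $k$, then $r^*=bs$, and we only replace $m$ by $m-1$. In all other cases $b,s\ge2$, and $r^*\le\lceil(b+s)/2\rceil<bs$.
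\end{example}

\begin{example}
If $|c-k|=1$, then $r^*=2$, while $bs=ck$. If $2/5\le c/k\le5/2$, then $r^*\le3$. Some values are listed below.
\begin{center}
\begin{tabular}{c|c|c|c}
$(n,k,t)$&rate&upload per server in \cite{FGHK}&Theorem~\ref{main}\\\hline
$(12,5,2)$&$1/2$&$30m$&$2(m-1)$\\
$(14,10,2)$&$3/14$&$30m$&$4(m-1)$\\
$(20,7,3)$&$11/20$&$77m$&$3(m-1)$\\
$(100,41,20)$&$2/5$&$1640m$&$2(m-1)$
\end{tabular}
\end{center}
\end{example}

\subsection{Remarks on Scheme Construction}
The responses of \cite{FGHK} have the form \eqref{response} with $bs$ terms, in which the $B_\nu$ are the matrix units and the $h_\nu$ are indicator vectors of sets of servers. The saving of one file through a prescribed sum is borrowed from \cite{TSC,ZTSL}.

A server can evaluate \eqref{response} with $r^*bm+r^*bs$ multiplications, compared with $sbm$ in \cite{FGHK}. For $2/5\le c/k\le5/2$, the cost per stored symbol thus falls from $s$ multiplications to at most three, apart from a term independent of $m$.

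If the number of rows is a multiple of $b$, the same query serves every block of $b$ rows, and the upload is unchanged.

\section{Lower Bounds on the Upload for MDS Codes}

In this section $C$ is any $[n,k]$ MDS code over $\F_q$, the number of rows $\beta$ is arbitrary, and $1\le t\le n-k$.

\subsection{Linear Schemes with a Fixed Decoder}

\begin{theorem}\label{exact}
Consider a linear PIR scheme for $m\geq2$ files with a fixed decoder, which has rate at least $c/n$ and protects against $t$ colluding servers. Let $p$ be the characteristic of $\F_q$. For every server $j$, the values of $M_j$ span an affine space of dimension at least $(m-1)r^*$ over $\F_q$, and
\[
H(Q_j)\ge(m-1)r^*\log_2p\quad\text{bits}.
\]
In particular, if $q$ is prime or the responses are affine in the query, then the upload to every server is at least $(m-1)r^*$ symbols of $\F_q$.
\end{theorem}
\begin{proof}
For a tuple $E=(E_1,\dots,E_n)$ with $E_a\in\F_q^{s_a\times\beta}$, let $\Psi(E)$ be the linear map
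\[
x\mapsto R(E_1xg_1,\dots,E_nxg_n)
\]
on $\F_q^{\beta\times k}$. Write $M^\ell=(M_1^\ell,\dots,M_n^\ell)$. Correctness means that $\Psi(M^\ell)=\delta_{\ell i}\,\mathrm{Id}$ whenever file $i$ is requested.

\emph{Step 1: for each $t$-set $T$ there is a tuple $E^T$ that vanishes on $T$ and satisfies $\Psi(E^T)=\mathrm{Id}$.} By privacy, some query for file $1$ agrees on $T$ with some query for file $2$. Subtract their tuples $M^1$.

\emph{Step 2: every $s_a$ equals $\sigma=\beta k/c$, and $R$ is injective on the vectors that vanish at any given $k+t-1$ servers.} This step is close to the rate bound for strongly linear schemes in \cite{HFLH}. Write the given set as $J=T'\cup K$, with $|T'|=t-1$ and $|K|=k$. Let $a\in K$, and let $x$ satisfy $xg_{a'}=0$ for all $a'\in K\setminus\{a\}$. With $E=E^{T'\cup\{a\}}$, the vector $(E_1xg_1,\dots,E_nxg_n)$ vanishes on $J$, and $R$ maps it to $x$. As $a$ varies, such $x$ span $\F_q^{\beta\times k}$. So $R$ is surjective on the vectors that vanish on $J$, and $\sum_{a\notin J}s_a\ge\beta k$.

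By the assumption on the rate, the average of these sums over $J$ is at most $\beta k$. Hence they all equal $\beta k$, and $R$ is injective as claimed. Since $1\le c<n$, all the $s_a$ are equal.

\emph{Step 3: an element of $\ker\Psi$ that vanishes at $t$ servers is zero.} Put
\[
V=\{u\in(\F_q^\sigma)^n: R(\kappa_1u_1,\dots,\kappa_nu_n)=0\text{ for all }\kappa\in C\}.
\]
Suppose that $u\in V$ vanishes on a $t$-set $T$, and let $a\notin T$. Choose $\kappa\in C$ with $\kappa_a=1$ and with $k-1$ zeros outside $T$. Step 2 gives $u_a=0$. Thus $u=0$.

Now let $F\in\ker\Psi$ and $w\in\F_q^\beta$. Evaluating $\Psi(F)$ on matrices of rank one shows that $Fw=(F_1w,\dots,F_nw)$ lies in $V$. The assertion follows.

\emph{Step 4: the law of $M_j$ is invariant under many translations.} Fix $T$, request file $i$, and subtract $E^T$ from the $i$th entry of $(M^1,\dots,M^m)$. The result lies in $(\ker\Psi)^m$, and its restriction to $T$ is that of $(M^1,\dots,M^m)$. By Step 3 this restriction determines it. By privacy, its law therefore does not depend on $i$.

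Consequently, the law of $M_j$ for request $i\geq2$ is obtained from the law for request $1$ by adding $E^T_j$ in position $i$ and subtracting it in position $1$. These two laws are equal, again by privacy.

Let $r_j$ be the dimension of the span of the matrices $E_j^T$, as $T$ varies. We have shown that the law of $M_j$ is invariant under translation by $(m-1)r_j$ vectors that are independent over $\F_q$. They generate an additive group of order $p^{(m-1)r_j}$, and the law is uniform on each coset. Both assertions of the theorem will follow from $r_j\ge r^*$.

\emph{Step 5: $r_j\ge r^*$.} Fix a set $T'$ of size $t-1$ with $j\notin T'$. Let $\Omega=[n]\setminus T'$, so that $|\Omega|=k+c$, and put $E=E^{T'\cup\{j\}}$. Let $F^1,\dots,F^r$ be a basis of the span of the tuples
\[
E-E^{T'\cup\{a\}},\qquad a\in\Omega .
\]
These tuples lie in $\ker\Psi$ and vanish on $T'$. By Step 3, projection to coordinate $j$ is injective on their span, so $r\le r_j$. The displayed tuple has $a$th coordinate $E_a$. Hence there are scalars $h_\nu(a)$ with
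\[
E_a=\sum_{\nu=1}^rh_\nu(a)F_a^\nu\qquad(a\in\Omega).
\]

Let $U$ consist of the elements of $V$ that vanish on $T'$, and let $u^1,\dots,u^{\sigma'}$ be a basis of $U$. Projection to coordinate $j$ is injective on $U$, so $\sigma'\le\sigma$. Let $B_\nu\in\F_q^{\sigma'\times\beta}$ be the matrix of $w\mapsto F^\nu w\in U$. Let $S_\Omega$ be a $c\times(k+c)$ parity-check matrix of $C_\Omega$, and put $H_\nu=G_\Omega\diag(h_\nu)S_\Omega^\top$.

Suppose that $\sum_\nu B_\nu xH_\nu=0$. Then the rows of $\sum_\nu B_\nu xG_\Omega\diag(h_\nu)$ are restrictions of codewords $\kappa^1,\dots,\kappa^{\sigma'}\in C$. Reading column $a$ as an element of $U$ gives
\[
\sum_\nu h_\nu(a)F^\nu xg_a=\sum_e\kappa^e_au^e .
\]
The $a$th coordinate of this identity is $E_axg_a=\sum_e\kappa_a^eu_a^e$. This also holds for $a\in T'$, where both sides vanish. Applying $R$ gives $x=0$, because $\Psi(E)=\mathrm{Id}$ and $u^e\in V$.

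Thus $x\mapsto\sum_\nu B_\nu xH_\nu$ is injective. As $\beta k=\sigma c\ge\sigma'c$, it is bijective, and Lemma~\ref{kronecker} gives $r\ge r^*$.
\end{proof}

For GRS codes, Theorems~\ref{main} and~\ref{exact} determine the least upload exactly, under either of the two conditions in the last sentence of Theorem~\ref{exact}. The assumption on the decoder cannot be dropped in general, as the scheme of \cite{ZTSL} shows for $t=1$. We do not know whether it can be dropped for $t\ge2$.

\subsection{Arbitrary Schemes}

Without the assumptions of Definition~\ref{fixed} we lose the exact constant, but we can still determine the order in $m$. The proof follows a random walk on queries. It is in the spirit of the hypercube arguments for two-query locally decodable codes \cite{GKST,SJ3}.

\begin{theorem}\label{general}
For every $n$ there are $\gamma>0$ and $m_0$, depending only on $n$, with the following property. If $m\ge m_0$, then every scheme as in Definition~\ref{scheme} that has rate at least $c/n$ and protects against $t$ colluding servers satisfies $H(Q_j)\ge\gamma m$ bits for every server $j$.
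\end{theorem}
\begin{proof}
Let the files be independent and uniform, and put $L=\beta k$. Until the last paragraph, logarithms are to base $q$. Note that $\sum_as_a\le nL$.

\emph{Step 1: many files are almost invisible.} For $\Gamma\subseteq[m]$, write $x^\Gamma=(x^\ell)_{\ell\in\Gamma}$. For $i\in\Gamma$ put
\[
\lambda_i(\Gamma)=\sum_{T,K}I(x^i;A_T\mid x^{\Gamma\setminus\{i\}},y_K,Q),
\]
where the sum runs over disjoint $T,K\subseteq[n]$ with $|T|=t$ and $|K|=k-1$. Each term depends on the law of $Q$ only through that of $Q_T$, so it does not depend on the request.

The files remain independent given $y_K$ and $Q$. Hence, for every $\Gamma'\subseteq[m]$,
\[
\sum_{i\notin\Gamma'}I(x^i;A_T\mid x^{\Gamma'},y_K,Q)\le H(A_T)\le nL .
\]
The substitution $\Gamma'=\Gamma\setminus\{i\}$ shows that $\sum_{i\in\Gamma}\lambda_i(\Gamma)$ has expectation at most $3^nnL$ when $\Gamma$ is a uniformly random subset. Put $\eta=4\cdot3^nnL/m$, and call $i\in\Gamma$ \emph{good} if $\lambda_i(\Gamma)\le\eta$. On average $\Gamma$ has $m/2$ elements, of which at most $m/4$ are not good. Fix a set $\Gamma$ with at least $m/4$ good elements.

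\emph{Step 2: for a good request $i$ and every $J$ of size $k+t-1$,}
\begin{equation}\label{close}
H(A\mid A_J,x^i,Q)\le2^n\eta .
\end{equation}
Write $J=T'\cup K'$, with $|T'|=t-1$ and $|K'|=k$. The $y_a$ with $a\in K'$ are independent, and their parts $y_a^i$ determine $x^i$. The chain rule gives
\[
I(x^i;A_J\mid Q)\le\sum_{a\in K'}I(y_a^i;A_J\mid y_{K'\setminus\{a\}},Q)
=\sum_{a\in K'}I(x^i;A_{T'\cup\{a\}}\mid y_{K'\setminus\{a\}},Q)\le\eta .
\]
The last inequality holds because conditioning on further files, which are conditionally independent of $x^i$, cannot decrease these terms. Since $I(x^i;A\mid Q)=L$, it follows that
\[
0\le H(A\mid A_J,x^i,Q)\le\sum_{a\notin J}s_a-L+\eta .
\]
By the assumption on the rate, the right side averages to at most $\eta$ over $J$. There are at most $2^n$ sets $J$, so \eqref{close} follows.

\emph{Step 3: a family of distances.} Fix disjoint sets $T\ni j$ and $K$, of sizes $t$ and $k-1$, and now let $T'=T\setminus\{j\}$. For a good request $i$ and large $m$,
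\[
H(A\mid A_T,y_K,x^{\Gamma\setminus\{i\}},Q)\ge H(x^i\mid A_T,y_K,x^{\Gamma\setminus\{i\}},Q)\ge\beta-\eta\ge\beta/2 .
\]
So some server $j'\notin T\cup K$ satisfies
\begin{equation}\label{far}
H(A_{j'}\mid A_T,y_K,x^{\Gamma\setminus\{i\}},Q)\ge\beta/(2n).
\end{equation}
One and the same $j'$ works for a set $\Gamma_0$ of at least $m/(4n)$ good indices.

Fix a value $\tau$ of $Q_{T'}$, and put $Z=(A_{T'},y_K)$. For a fixed query $u$ addressed to $j$ or to $j'$, let $A(u)$ be the response. For $i\in\Gamma_0$ define
\[
d_i^\tau(u,u')=H(A(u)\mid A(u'),Z,x^{\Gamma\setminus\{i\}})+H(A(u')\mid A(u),Z,x^{\Gamma\setminus\{i\}}),
\]
where only the files are random. This function is symmetric, satisfies the triangle inequality, and takes values in $[0,2n^2\beta]$. If $Q$ has law $\mu^{i'}$ with $i'\in\Gamma_0$, then
\begin{equation}\label{dist}
\mathbb E\,d_i^{Q_{T'}}(Q_j,Q_{j'})\quad
\begin{cases}\le2^{n+1}\eta&\text{if }i'\ne i,\\ \ge\beta/(2n)&\text{if }i'=i.\end{cases}
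\end{equation}
The first case is \eqref{close} for the sets $T'\cup\{j\}\cup K$ and $T'\cup\{j'\}\cup K$. The second is \eqref{far}.

\emph{Step 4: a random walk.} Let $N$ be the largest even integer with $2N\le|\Gamma_0|$ and $2^{n+1}\eta N\le\beta/(8n)$. Since $\eta\le4n^23^n\beta/m$, we have $N\ge\gamma'm$ for large $m$, where $\gamma'>0$ depends only on $n$. Choose $2N$ distinct indices $i(e,0),i(e,1)\in\Gamma_0$ for $e\in[N]$, and independent uniform bits $\xi_1,\dots,\xi_N$.

Draw $(\tau,U_0)$ with the law of $(Q_{T'},Q_j)$, independently of $\xi$. For odd $e$, draw $U_e$ from the law of $Q_{j'}$ under $\mu^{i(e,\xi_e)}$, conditioned on $(Q_{T'},Q_j)=(\tau,U_{e-1})$. For even $e$, do the same with $j$ and $j'$ exchanged. The sets $T'\cup\{j\}$ and $T'\cup\{j'\}$ have size $t$. By privacy and induction, given $\xi$, the triple $(\tau,U_{e-1},U_e)$ has the law of the corresponding queries under $\mu^{i(e,\xi_e)}$. In particular $U_N$ has the law of $Q_j$.

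Put $\Delta_e=d^\tau_{i(e,1)}(U_0,U_N)$. By \eqref{dist} and the triangle inequality,
\[
\mathbb E[\Delta_e\mid\xi_e=0]\le\frac{\beta}{8n},\qquad
\mathbb E[\Delta_e\mid\xi_e=1]\ge\frac{3\beta}{8n}.
\]
The two conditional laws of $\Delta_e$ are therefore at total variation distance at least $1/(8n^3)$. Pinsker's inequality gives $I(\xi_e;\Delta_e)\ge1/(128n^6)$ bits. The bits $\xi_e$ are independent of each other and of $(\tau,U_0)$, so in bits
\[
\frac{N}{128n^6}\le\sum_{e=1}^NI(\xi_e;\tau,U_0,U_N)\le I(\xi;U_N\mid\tau,U_0)\le H(U_N)=H(Q_j).\qedhere
\]
\end{proof}

\section{An example with two symbols per file}
We finish with a small case that has collusion and $r^*<bs$.

\begin{example}
Let $(n,k,t)=(6,2,2)$ and $q=7$, with $\alpha_j=j$ and $v=\mathbf1$. Then $c=b=3$, $s=2$ and $r^*=2$. Row $a$ of file $\ell$ is a polynomial $w_a^\ell(z)=w^\ell_{a,0}+w^\ell_{a,1}z$, and server $j$ stores its value at $j$. We use
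\[
B(z)=\begin{bmatrix}1&z&0\\0&1&z\end{bmatrix},\qquad h_1(j)=j^3,\qquad h_2(j)=j^4 .
\]
For each $\ell<m$, the user draws two uniform polynomials $d^{\ell,1},d^{\ell,2}$ of degree at most one, and sends
\[
Q_j(\ell,1)=d^{\ell,1}(j)+\delta_{\ell i}j^3,\qquad Q_j(\ell,2)=d^{\ell,2}(j)+\delta_{\ell i}j^4 .
\]
Any two servers see uniformly distributed symbols. After filling in the entries for $\ell=m$, server $j$ returns
\[
\sum_{\ell=1}^m\bigl(Q_j(\ell,1)\,w_a^\ell(j)+Q_j(\ell,2)\,w_{a+1}^\ell(j)\bigr),\qquad a=1,2 .
\]
For each $a$, the six responses are the values of $z^3(w^i_a+zw^i_{a+1})$ plus a polynomial of degree at most two. The user interpolates and reads off the coefficients of $z^3,z^4,z^5$:
\[
\begin{bmatrix}
w^i_{1,0}&w^i_{1,1}+w^i_{2,0}&w^i_{2,1}\\
w^i_{2,0}&w^i_{2,1}+w^i_{3,0}&w^i_{3,1}
\end{bmatrix}.
\]
These determine all six symbols of the file from twelve downloaded symbols. The rate is $1/2$, as in \cite{FGHK}, and each server receives $2(m-1)$ symbols instead of $6m$.
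\end{example}

\end{document}
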